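\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{{\rm pr}}
\newcommand{\go}{{\rm O}}
\newcommand{\gx}{{\rm E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Identifying Long-Term Treatment Effects\\ When Units Select on Their Short-Term Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experiments often end before the outcome of interest is realized, and the administrative data that do record this outcome are confounded. Athey, Chetty and Imbens (2020) show that the two sources together identify the long-term effect if treatment is unconfounded given one short-term potential outcome. Their condition generally fails when units select on their short-term gains. We extend their theorem to selection on both short-term potential outcomes, without rank invariance, monotonicity, or a model for their copula. The extension uses a covariate that is related to the long-term outcome only through these two potential outcomes, together with completeness and solvability conditions. The experiment reveals the distribution of the counterfactual short-term outcome in each observational treatment group, and this calibrates the long-term outcome as a proxy for the counterfactual one. When the short-term outcome takes $r$ values, the long-term effect is generically identified if and only if the covariate takes at least $r^2$ values and the long-term outcome at least $r$. For a general latent confounder, using both arms raises the number of latent classes that can be accommodated from $r$ to $2r-1$, which is also sharp.
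\end{abstract}

\section{Introduction}

Many policies are judged by outcomes that take years to appear. A randomized experiment may then be available only for an early, secondary outcome, while the primary outcome is found in administrative records in which treatment was chosen and not assigned. \citet{aci}, henceforth ACI, show how to combine the two. Write $S(w)$ and $Y(w)$ for the secondary and primary potential outcomes under treatment $w\in\{0,1\}$. Their main theorem identifies the average effect on $Y$ under \emph{latent unconfoundedness}: given covariates and $S(w)$, the observational treatment is independent of $Y(w)$.

A training program shows what this condition leaves out. Let $S$ be employment after one year and $Y$ employment after ten. Take two workers who would both be employed a year after training. The first would have found a job anyway, and the second would not. The second has more reason to enroll, and probably has worse long-run prospects. Holding $S(1)$ fixed therefore does not make trainees and non-trainees comparable. This is selection on gains, as in \citet{roy}, and the confounder is the pair $(S(0),S(1))$. ACI point out that their control function argument cannot handle a confounder of higher dimension than the secondary outcome. The pair has twice that dimension, and one of its coordinates is missing for every unit in both samples.

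In this paper we identify the long-term effect under such selection. Table \ref{tab:scheme} shows the information we use. The experiment gives the distribution of $S(0)$ in the whole population and the observational data give it for the controls, so it is also known for the treated. We ask which function of the two outcomes observed for the treated reproduces this distribution in every covariate cell. Under our conditions that function is an unbiased proxy for $S(0)$ at the unit level. It therefore reveals how $S(0)$ and $S(1)$ are coupled, and how $Y(1)$ depends on both.

\begin{table}[t]
\centering
\caption{What the two samples reveal about the observational population}
\label{tab:scheme}
\medskip
\begin{tabular}{lcccc}
\toprule
 & $S(1)$ & $Y(1)$ & $S(0)$ & $Y(0)$\\
\midrule
Treated & observed & observed & distribution only & missing\\
Controls & distribution only & missing & observed & observed\\
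\bottomrule
\end{tabular}
\end{table}

A sizable literature builds on ACI. \citet{chen} derive efficiency bounds, \citet{liu} study quantile effects, and \citet{kawato} allows the variable that delivers latent unconfoundedness to be recorded only in the experiment. \citet{parka} relate latent unconfoundedness to an invertibility condition in models of selection. \citet{obradovic} obtains bounds from restrictions on $\E[Y(w)\mid S(w)]$. The closest nonparametric point identification results are the proximal data fusion theorem of \citet{ghassami}, which uses an excluded covariate as we do, and the results of \citet{ikmw}, which use three groups of secondary outcomes. Their bridge conditions require that a function of the secondary outcomes \emph{under the same treatment} reproduce the dependence of $Y(w)$ on the confounder. If the confounder is $(S(0),S(1))$, such a function exists only when the conditional mean of $Y(w)$ does not depend on $S(1-w)$. In that case the ACI formula is already correct.

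Several of our ingredients come from other work. The subtraction behind Table \ref{tab:scheme} is well known; see, for example, \citet{tian}. The pair $(S(0),S(1))$ is the principal stratum of \citet{frangakis}. Covariates that are excluded given the principal stratum appear in \citet{ding} and \citet{jiangding}, where the distribution of the strata is obtained from restrictions such as monotonicity or a copula model. \citet{jdg} drop monotonicity and study local identification for binary outcomes, using several randomized trials that all record the primary outcome. \citet{wumao} recover a joint distribution of potential outcomes by assuming that the transition from one to the other is the same in several trials. We let that transition vary freely, and we never observe the primary outcome under random assignment. Regressing one group share on others goes back to \citet{goodman}, and our use of completeness and bridge functions follows \citet{newey} and \citet{miao}. Outcomes also serve as measurements of a latent variable in \citet{hu}. Their condition that the eigenvalues be distinct fails here, because $S(w)$ cannot separate units that differ only in $S(1-w)$.

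The main result is Theorem \ref{thm:main}. It allows selection to depend on a specified function of the secondary outcome under the other treatment. If that function is constant, the theorem is Theorem 1 of ACI. If it is the identity, the theorem covers selection on gains. It then also identifies the joint distribution of $(S(0),S(1))$ and the long-term effect within each principal stratum. The extension is not free, since it requires the excluded covariate and relevance conditions. Theorem \ref{thm:sharp} shows that with discrete variables these requirements are exactly what generic identification demands.

Our second result concerns confounders that the secondary outcomes measure with error. Theorem \ref{thm:noisy} replaces the same-arm bridge function of \citet{ghassami} by one that uses both arms. With an $r$-valued secondary outcome a same-arm bridge generically allows $r$ latent classes. Theorem \ref{thm:classes} shows that the exact limit is $2r-1$. Finally, we give a closed-form estimator for the discrete case.

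\section{Two Examples}\label{sec:examples}

\subsection{Set Up}

Each unit has a sample indicator $G\in\{\gx,\go\}$, a treatment $W\in\{0,1\}$, pretreatment variables $(X,Z)$, and potential outcomes $S(w)$ and $Y(w)$. ACI write the latter as $Y^{\rm S}(w)$ and $Y^{\rm P}(w)$. The realized outcomes are $S=S(W)$ and $Y=Y(W)$. We observe $(X,Z,W,S)$ in the experimental sample ($G=\gx$) and $(X,Z,W,S,Y)$ in the observational sample ($G=\go$). The estimand is
\[
\tau=\E[Y(1)-Y(0)\mid G=\go].
\]
All variables take values in Euclidean spaces, and $Y(w)$ is integrable. Probabilities, expectations and independence statements are conditional on $G=\go$ unless $G$ is displayed. In the two examples there is no $X$, and $Z$ labels sites.

\subsection{An Example with Binary Outcomes}\label{sec:binary}

Let both outcomes be binary, so that there are four types $(S(0),S(1))$. Let there be four sites. The mix of types, and the treatment probability of each type, may differ across sites. Suppose that
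\[
m_w(s_0,s_1)=\pr\bigl(Y(w)=1\mid S(0)=s_0,S(1)=s_1,W,Z\bigr)
\]
depends on neither $W$ nor $Z$.

For the treated at site $z$ we observe the shares $p_z(s,y)=\pr(S=s,Y=y\mid W=1,Z=z)$. With the experiment we also know $n_z=\pr(S(0)=1\mid W=1,Z=z)$. Suppose $m_1(1,s)\neq m_1(0,s)$ for both values of $s$, and put
\begin{equation}\label{eq:b}
b(s,y)=\frac{y-m_1(0,s)}{m_1(1,s)-m_1(0,s)}.
\end{equation}
For a unit of type $(s_0,s_1)$ the mean of $b(S(1),Y(1))$ is $s_0$. Averaging over the treated at each site gives
\begin{equation}\label{eq:four}
n_z=\sum_{s,y}p_z(s,y)\,b(s,y),\qquad z=1,\dots,4.
\end{equation}
These are four linear equations with known coefficients in the four unknowns $b(s,y)$. If the system is nonsingular it determines $b$, and (\ref{eq:b}) then determines $m_1$. The share of type $(1,s)$ among the treated at site $z$ is $\sum_y p_z(s,y)b(s,y)$. The same steps for the controls give $m_0$ and their type shares. Averaging $m_1-m_0$ over types gives $\tau$.

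\subsection{An Example with a Linear Model}

Now let the outcomes be continuous, with
\[
Y(w)=\alpha_w+\beta_wS(w)+\gamma_wS(1-w)+\varepsilon_w,\qquad
\E[\varepsilon_w\mid S(0),S(1),W,Z]=0.
\]
If the effect on the secondary outcome is constant, as in the linear model of ACI, the term in $\gamma_w$ can be absorbed into the others. In general the ACI formula for $\E[Y(1)]$ is off by
\[
\gamma_1\,\E\Bigl[\E[S(0)\mid S(1),Z,W=1]-\E[S(0)\mid S(1),Z]\Bigr].
\]
If the probability of treatment increases with $S(1)-S(0)$, the difference in brackets is never positive, so it does not average out. However,
\[
\E[Y\mid Z,W=w]=\alpha_w+\beta_w\E[S(w)\mid Z,W=w]+\gamma_w\E[S(1-w)\mid Z,W=w],
\]
and all three conditional means are known. Three sites at which the two regressors are not collinear determine the coefficients, and with them $\E[Y(w)]$.

\subsection{What the Two Examples Share}

Both examples use the distribution of $S(0)$ among the treated to learn about $Y(1)$. The ACI formula for $\E[Y(1)]$ does not use the control arm of the experiment at all. In the linear model this marginal distribution is enough, because the outcome equation is additive. The binary example has no additivity, and there the primary outcome supplies the missing joint distribution.

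\section{The General Case}

We call a quantity \emph{identified} if it is the same in any two populations that satisfy the stated assumptions and generate the same distribution of the observed variables.

\subsection{The Maintained Assumptions}

The first three assumptions are those of ACI. We need them only for the secondary outcome, and we make the overlap conditions explicit.

\begin{assumption}[Target population]\label{a1}
The observational units are sampled at random from the population for which $\tau$ is wanted.
\end{assumption}

\begin{assumption}[Internal validity]\label{a2}
For $w=0,1$, $W\indep S(w)\mid X,Z,G=\gx$, and $\pr(W=w\mid X,Z,G=\gx)>0$.
\end{assumption}

\begin{assumption}[Conditional external validity]\label{a3}
For $w=0,1$, $G\indep S(w)\mid X,Z$. The distribution of $(X,Z)$ given $G=\go$ is absolutely continuous with respect to that given $G=\gx$.
\end{assumption}

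\begin{lemma}\label{lem:margins}
Under Assumptions \ref{a1}--\ref{a3} the distribution of $(X,Z,W,S(w))$ in the observational population is identified for each $w$. In particular, for Borel sets $A$,
\begin{multline}\label{eq:subtract}
\pr(S(w)\in A,\,W=1-w\mid X,Z)\\
=\pr(S\in A\mid W=w,X,Z,G=\gx)-\pr(S\in A,\,W=w\mid X,Z).
\end{multline}
\end{lemma}

All proofs are in the appendix. The experiment enters our results only through this lemma.

\subsection{Two-Sided Latent Unconfoundedness}

Fix a known function $t$ of the secondary outcome, and define
\[
T(w)=t(S(w)),\qquad V_w=\bigl(S(w),\,T(1-w)\bigr).
\]
The function $t$ specifies how much of the secondary outcome under the other treatment may act as a confounder.

\begin{assumption}[Two-sided latent unconfoundedness]\label{a4}
For $w=0,1$:
\begin{itemize}
\item[(i)] $(W,Z)\indep Y(w)\mid X,V_w$, and $\pr(W=w\mid X,V_w)>0$;
\item[(ii)] $\E[Y(w)\mid X,V_w]=a_w(X,S(w))+d_w(X,T(0),T(1))$ for unknown functions $a_w$ and $d_w$, with both terms integrable.
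\end{itemize}
\end{assumption}

\begin{remark}
Part (ii) holds automatically in the two leading cases. If $t$ is constant and $Z$ is absent, Assumption \ref{a4} is latent unconfoundedness with overlap. If $t$ is the identity, it amounts to overlap and
\begin{equation}\label{eq:joint}
(W,Z)\indep Y(w)\mid X,S(0),S(1).
\end{equation}
In between, $t$ might pick out one coordinate of a vector of secondary outcomes.
\end{remark}

\begin{remark}
The covariate $Z$ need not be an instrument. It may shift the probability of treatment, both marginal distributions of $(S(0),S(1))$, and their copula. Covariates that affect the primary outcome directly belong in $X$.
\end{remark}

\subsection{Identification}

A random vector $A$ is \emph{complete} for $V$ if every integrable $g(V)$ with $\E[g(V)\mid A]=0$ is zero almost surely. A class of bounded, possibly complex-valued, functions is \emph{determining} if it contains the constant 1 and no nonzero finite signed measure integrates all its members to zero. The functions $s\mapsto e^{i\theta^\top s}$ are an example.

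\begin{assumption}[Relevance]\label{a5}
Either $t$ is constant, or the following hold for each $w$ and almost every $x$, with all distributions conditional on $X=x$ and $W=w$.
\begin{itemize}
\item[(i)] $Z$ is complete for $V_w$, and so is $(S,Y)$.
\item[(ii)] There are determining classes $\mathcal F$ and $\mathcal G$ for which at least one of the following holds:
\begin{itemize}
\item[(a)] for each $f\in\mathcal F$ there is an integrable $b_f(S,Y)$ with
\[ \E[b_f(S,Y)\mid V_w]=f(T(1-w)); \]
\item[(b)] for each $f\in\mathcal F$ and $\phi\in\mathcal G$ there is an integrable $c_{\phi f}(Z)$ with
\[ \E[c_{\phi f}(Z)\mid V_w]=\phi(S(w))f(T(1-w)). \]
\end{itemize}
\end{itemize}
\end{assumption}

Part (i) asks that $Z$ move the distribution of $V_w$ in enough directions, and that $Y(w)$ respond to $T(1-w)$ when $S(w)$ is held fixed. Part (ii) is a solvability condition of the kind used in the proximal literature. It follows from (i) when all variables have finite support.

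The key step is that the missing coordinate of $V_w$ can be restored, in distribution, to the observed data.

\begin{lemma}\label{lem:joint}
Under Assumptions \ref{a1}--\ref{a5} the distribution of $(X,S(w),T(1-w),Y(w))$ given $W=w$ is identified for each $w$.
\end{lemma}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a1}--\ref{a5}, the effect $\tau$ and the distribution of $(X,W,T(0),T(1))$ are identified. If $t$ is the identity, then so is the distribution of $(X,W,S(0),S(1),Y(w))$ for each $w$.
\end{theorem}

With $t$ constant and $Z$ absent, Assumption \ref{a5} is void and we recover Theorem 1 of ACI. With $t$ the identity, the theorem also gives the distribution of the short-term gain and every effect $\E[Y(1)-Y(0)\mid S(0),S(1)]$. It therefore gives $\E[Y(1)-Y(0)\mid S(1)=0]$ for binary $S$, which \citet{parkb} bound under latent unconfoundedness.

\begin{remark}
Under (a) the argument is constructive. Conditionally on $X=x$ and $W=w$, first solve the analogue of (\ref{eq:four}),
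\[
\E[b(S,Y)\mid Z]=\E[f(T(1-w))\mid Z],
\]
whose right side is known from Lemma \ref{lem:margins}. Every integrable solution satisfies
\[
\E[f(T(1-w))\mid S,Z]=\E[b(S,Y)\mid S,Z],
\]
which gives the distribution of $V_w$ given $(S,Z)$. Then solve $\E[Y\mid S,Z]=\E[m_w(V_w)\mid S,Z]$ for $m_w$, and average $m_w$ over the population. For constant $t$ only the last step remains, and it is the imputation formula of ACI.
\end{remark}

\begin{remark}
Assumption \ref{a5} allows continuous outcomes and nonlinear outcome equations. Let $t$ be the identity, let $S$ be scalar, and let $Y(w)=m_w(S(0),S(1))+\varepsilon_w$. Suppose that $\varepsilon_w$ is independent of $(W,Z,S(0),S(1))$ and that its characteristic function $\chi_w$ has no zeros. If $m_w$ is one-to-one in $S(1-w)$, then $(S,Y)$ is complete for $V_w$, because convolution with $\varepsilon_w$ is injective on finite signed measures.

If $m_w=\alpha_w(S(w))+\gamma_w(S(w))S(1-w)$, with $|\gamma_w|$ bounded away from zero, then (a) holds for $f(s')=e^{i\theta s'}$ with the bounded function
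\[
b_f(s,y)=\exp\{i\theta(y-\alpha_w(s))/\gamma_w(s)\}\big/\chi_w(\theta/\gamma_w(s)),
\]
and any complete $Z$ will do. Alternatively, let $Z$ be an unknown one-to-one transformation of $(S(0),S(1))+\xi$, where the noise $\xi$ is independent of everything else and its characteristic function has no zeros. Then $Z$ is complete and (b) holds for exponentials, with no further condition on $m_w$. In this second case the distribution of $(W,S(0),S(1))$ is restricted only by overlap.
\end{remark}

\begin{remark}
The data can show when the extension is not needed. Suppose that Assumption \ref{a4} holds, that $Z$ is complete, and that $Y\indep Z\mid X,W,S$. Conditionally on $X$ and $W=w$, and for bounded $\psi$, the function $\E[\psi(Y)\mid V_w]-\E[\psi(Y)\mid S]$ has mean zero given $Z$, so it vanishes. Assumption \ref{a4} then holds with $t$ constant, and the ACI formula applies.
\end{remark}

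\subsection{Sharpness}\label{sec:sharp}

We now ask how much of Assumption \ref{a5} is needed. Let $t$ be the identity and let there be no $X$. Let $S$ take $r\ge2$ values, let $Y$ take $q\geq2$ real values, and let $Z$ take $L\ge1$ values. For each $w$ and $s$, define an $L\times r$ matrix and an $r\times q$ matrix by
\begin{align*}
\Pi_{ws}[z,s']&=\pr\bigl(Z=z,\,W=w,\,S(w)=s,\,S(1-w)=s'\bigr),\\
K_{ws}[s',y]&=\pr\bigl(Y(w)=y\mid S(w)=s,\,S(1-w)=s'\bigr).
\end{align*}
Let $\Theta$ be the set of all such parameters with positive entries, equipped with Lebesgue measure. No rank condition is imposed on $\Theta$. Under Assumptions \ref{a1}--\ref{a4}, what the two samples reveal about the parameters is exactly
\begin{equation}\label{eq:data}
P_{ws}=\Pi_{ws}K_{ws}\qquad\text{and}\qquad M_w=\sum_s\Pi_{ws}.
\end{equation}
The matrices $P_{ws}$ come from the observational sample, and the matrices $M_w$ come from (\ref{eq:subtract}). Write $P_w=[P_{w1},\dots,P_{wr}]$ and $\Pi_w=[\Pi_{w1},\dots,\Pi_{wr}]$.

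\begin{theorem}\label{thm:sharp}
\begin{itemize}
\item[(i)] If $P_0$ and $P_1$ have rank $r^2$, then only one point of $\Theta$ generates the data. If $L\ge r^2$ and $q\ge r$, this rank condition holds at almost every point of $\Theta$.
\item[(ii)] If $L<r^2$ or $q<r$, then at almost every point of $\Theta$ the values of $\tau$ consistent with the data include an open interval around the true value.
\item[(iii)] Without the experiment, the conclusion of (ii) holds for all $L$ and $q$.
\end{itemize}
\end{theorem}

The rank condition involves only the observational sample, so it can be examined before an experiment is run. The case $L=1$ shows that the excluded covariate cannot simply be dropped. The four sites of Section \ref{sec:binary} are the smallest number that works.

\subsection{Confounders Measured with Error}

Units may select on characteristics that the secondary outcomes reflect only with noise, such as their expected gains. For this case we use the conditions that proximal data fusion places on the covariate \citep{ghassami}.

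\begin{assumption}[General confounder]\label{a6}
There is an unobserved $U$ such that, for $w=0,1$, we have $(W,Z)\indep(S(w),Y(w))\mid X,U$ and $\pr(W=w\mid X,U)>0$, and $Z$ is complete for $U$ conditionally on $W=w$ and $X=x$, for almost every $x$.
\end{assumption}

Given $(X,U)$, draw $\tilde S(0)$ and $\tilde S(1)$ from the conditional distributions of $S(0)$ and $S(1)$, independently of each other and of all other variables.

\begin{theorem}\label{thm:noisy}
Suppose that Assumptions \ref{a1}--\ref{a3} and \ref{a6} hold, and that for each $w$ there is an integrable $h_w(X,\tilde S(0),\tilde S(1))$ with
\begin{equation}\label{eq:bridge}
\E[Y(w)\mid X,U]=\E[h_w(X,\tilde S(0),\tilde S(1))\mid X,U].
\end{equation}
Then $\tau$ is identified in each of the following two models.
\begin{itemize}
\item[(a)] $h_w(x,s_0,s_1)=h_{w0}(x,s_0)+h_{w1}(x,s_1)$, with both terms integrable.
\item[(b)] For each $w$, $S(w)\indep Y(w)\mid X,U$. Moreover, conditionally on almost every $X=x$, for each $f$ in a determining class there is an integrable $b_f(Y(w))$ with $\E[b_f(Y(w))\mid U]=\E[f(S(1-w))\mid U]$.
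\end{itemize}
\end{theorem}

The outcome bridge of \citet{ghassami} is the special case of (a) in which $h_{w,1-w}=0$. Part (b) removes additivity, at the price of a primary outcome, possibly a vector, that is rich enough to serve as a proxy.

To measure the gain in (a), take $r$, $q$ and $L$ as in Section \ref{sec:sharp}, with no $X$, and let $U$ take $k$ values. Maintain Assumptions \ref{a1}--\ref{a3} and the conditional independence in Assumption \ref{a6}. The parameters $\pr(Z=z,W=w,U=u)$ and $\pr(S(w)=s,Y(w)=y\mid U=u)$ are positive and otherwise unrestricted. A same-arm bridge exists generically only if $k\le r$.

\begin{theorem}\label{thm:classes}
In this model, the data determine $\tau$ at almost every parameter value if $k\le\min(L,2r-1)$. Otherwise they fail to determine $\tau$ at almost every parameter value.
\end{theorem}

\section{Estimation and Inference}

Let $t$ be the identity, let $S$ and $Z$ be discrete as in Section \ref{sec:sharp}, and let there be no $X$. The scalar $Y$ may now be continuous. Choose $r$ functions $\psi_1,\dots,\psi_r$ of $Y$, with $\psi_1(y)=1$ and $\psi_2(y)=y$. Redefine
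\begin{align*}
P_{ws}[z,j]&=\E\bigl[\one\{Z=z,W=w,S=s\}\,\psi_j(Y)\bigr],\\
K_{ws}[s',j]&=\E\bigl[\psi_j(Y(w))\mid S(w)=s,\,S(1-w)=s'\bigr].
\end{align*}
Equation (\ref{eq:data}) still holds, and $K_{ws}$ is now square. Let $\hat P_w$ and $\hat M_w$ be the sample analogues of $P_w$ and $M_w$, the second based on (\ref{eq:subtract}). Regress one on the other:
\[
\hat B_w=(\hat P_w^\top\hat P_w)^{-1}\hat P_w^\top\hat M_w .
\]
Split $\hat B_w$ into $r\times r$ blocks $\hat B_{ws}$, and set
\[
\hat\Pi_{ws}=\hat P_{ws}\hat B_{ws},\qquad \hat K_{ws}=\hat B_{ws}^{-1}.
\]
Summing the entries of the $\hat\Pi_{ws}$ over sites and treatments gives type shares $\hat\pi(s_0,s_1)$. The second columns of the $\hat K_{ws}$ give type means $\hat m_w(s_0,s_1)$. The estimator is
\[
\hat\tau=\sum_{s_0,s_1}\hat\pi(s_0,s_1)\bigl\{\hat m_1(s_0,s_1)-\hat m_0(s_0,s_1)\bigr\}.
\]

\begin{theorem}\label{thm:est}
Suppose that Assumptions \ref{a1}--\ref{a4} hold with $t$ the identity, that $P_0$ and $P_1$ have rank $r^2$, and that each $\psi_j(Y)$ has finite variance. Suppose the pooled data are $n$ independent and identically distributed draws with $0<\pr(G=\gx)<1$. Then $\sqrt n(\hat\tau-\tau)$ converges in distribution to a normal variable with mean zero, and the delta-method estimator of its variance is consistent.
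\end{theorem}

If $L>r^2$, the model restricts the data, because the columns of $M_w$ must lie in the column space of $P_w$. The limit in Theorem \ref{thm:est} is pointwise. As with weak instruments, it may be a poor approximation when $P_w$ is nearly rank deficient.

\section{A Numerical Illustration}

We apply the formulas to an artificial population with the four types in Table \ref{tab:example}. There are four sites of equal size, one named after each type. At each site the type it is named after has share $2/5$, and the others have share $1/5$ each. The probability of treatment rises with the short-term gain. Treatment raises the mean of the binary primary outcome by $0.05$ for every type.

\begin{table}[h]
\centering
\caption{A population with selection on short-term gains}
\label{tab:example}
\medskip
\begin{tabular}{lcccc}
\toprule
Type $(S(0),S(1))$ & $(0,0)$ & $(0,1)$ & $(1,0)$ & $(1,1)$\\
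\midrule
Probability of treatment & 0.50 & 0.90 & 0.10 & 0.50\\
Mean of $Y(0)$ & 0.10 & 0.20 & 0.60 & 0.90\\
Mean of $Y(1)$ & 0.15 & 0.25 & 0.65 & 0.95\\
\bottomrule
\end{tabular}
\end{table}

The raw difference between treated and controls is $0.42-0.53=-0.11$. The ACI formula, with site as a covariate, gives $0.373-0.414=-0.041$. It removes part of the bias but still has the wrong sign.

At site $(0,0)$, the shares of the treated with $(S,Y)$ equal to $(0,0)$, $(0,1)$, $(1,0)$ and $(1,1)$ are $0.354$, $0.086$, $0.280$ and $0.280$, and $n_z=0.24$. The four equations (\ref{eq:four}) have the unique solution $b=(-0.3,\,1.7,\,-5/14,\,15/14)$. Inverting (\ref{eq:b}) returns the last row of the table. The controls return the middle row, and the resulting effect is the true one, $0.05$.

\section{Conclusion}

A short-term experiment reveals the distribution of both secondary potential outcomes in each observational treatment group. We have used this to extend the ACI theorem from selection on one of these outcomes to selection on both. With discrete variables we have found exactly how much variation in an excluded covariate and in the primary outcome the extension requires. For continuous secondary outcomes our conditions are sufficient but we have not shown them to be necessary, and we have not derived rates of estimation.

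\appendix
\section*{Appendix: Proofs of Results}

In the identification proofs we compare two populations that satisfy the assumptions and generate the same observed distribution. A prime marks objects that belong to the second. If the distribution of $(X,A)$ is the same in both, then so is the distribution of $A$ given $X=x$ for almost every $x$. We may therefore condition on $X=x$ and omit it from the notation.

\medskip\noindent{\bf Proof of Lemma \ref{lem:margins}:}
By Assumption \ref{a2}, the first term on the right of (\ref{eq:subtract}) equals $\pr(S(w)\in A\mid X,Z,G=\gx)$. By Assumption \ref{a3}, this equals the same probability given $G=\go$. The second term is $\pr(S(w)\in A,W=w\mid X,Z)$. Subtracting gives (\ref{eq:subtract}). The second term and the distribution of $(X,Z)$ are observed, so the joint distribution follows. \hfill$\square$

\medskip\noindent{\bf Proof of Lemma \ref{lem:joint}:}
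If $t$ is constant, the distribution in question is observed. Otherwise, condition throughout on $W=w$, and write $S=S(w)$, $Y=Y(w)$, $T=T(1-w)$ and $V=(S,T)$. We use three facts.
\begin{itemize}
\item[(F1)] $(Z,S,Y)$ has the same distribution in both populations, because it is observed.
\item[(F2)] $(Z,T)$ has the same distribution in both, by Lemma \ref{lem:margins}.
\item[(F3)] $Z\indep Y\mid V$ in both, by Assumption \ref{a4}(i).
\end{itemize}

\emph{Case 1: the first population satisfies (a).} Fix $f\in\mathcal F$ and write $b=b_f(S,Y)$. By (F3),
\[
\E[b\mid Z]=\E\bigl[\E[b\mid V]\bigm| Z\bigr]=\E[f(T)\mid Z].
\]
By (F1), $b$ is integrable in the second population. By (F1) and (F2), $\E'[b\mid Z]=\E'[f(T)\mid Z]$. By (F3) this reads
\[
\E'\bigl[\,\E'[b\mid V]-f(T)\bigm| Z\bigr]=0 .
\]
Completeness of $Z$ in the second population gives $\E'[b\mid V]=f(T)$. By (F3), the conditional mean of $b$ given $(V,Z)$ is therefore $f(T)$ in both populations. Hence, for every bounded $\zeta$,
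\[
\E'[\zeta(S,Z)f(T)]=\E'[\zeta(S,Z)\,b]=\E[\zeta(S,Z)\,b]=\E[\zeta(S,Z)f(T)],
\]
where the middle equality is (F1). Since $\mathcal F$ is determining, $(Z,V)$ has the same distribution in both populations.

Now let $\psi$ be bounded, and put $g(v)=\E[\psi(Y)\mid V=v]-\E'[\psi(Y)\mid V=v]$. Under the common distribution of $(Z,V)$, (F3) and (F1) give
\[
\E[g(V)\mid Z]=\E[\psi(Y)\mid Z]-\E'[\psi(Y)\mid Z]=0 .
\]
Thus $g(V)=0$ by completeness, and $(V,Y)$ has the same distribution in both populations.

\emph{Case 2: the first population satisfies (b).} Take $c_{11}=1$. By (F3), the variable $c_{\phi f}(Z)-\phi(S)c_{1f}(Z)$ has mean zero given $(V,Y)$ in the first population, and hence given $(S,Y)$. By (F1), it also has mean zero given $(S,Y)$ in the second. Put $g_{\phi f}(V)=\E'[c_{\phi f}(Z)\mid V]$. By (F3),
\[
\E'\bigl[g_{\phi f}(V)-\phi(S)g_{1f}(V)\bigm| S,Y\bigr]=0 .
\]
Completeness of $(S,Y)$ in the second population gives $g_{\phi f}(V)=\phi(S)g_{1f}(V)$. For any $f^*\in\mathcal F$ it follows that
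\begin{align*}
\E'[g_{1f}(V)\,\phi(S)f^*(T)]&=\E'[c_{\phi f}(Z)f^*(T)]\\
&=\E[c_{\phi f}(Z)f^*(T)]=\E[f(T)\,\phi(S)f^*(T)],
\end{align*}
where the second equality is (F2). The products $\phi(s)f^*(t)$ form a determining class, as one sees by treating the two coordinates in turn. Writing $\lambda$ and $\lambda'$ for the two distributions of $V$, we conclude that $g_{1f}\,d\lambda'=f\,d\lambda$. The choice $f=1$ gives $\lambda'=\lambda$. Therefore $g_{1f}(V)=f(T)$ and $g_{\phi f}(V)=\phi(S)f(T)$. Finally, for bounded $\psi$, (F3) and (F1) give
\begin{align*}
\E'[\psi(Y)\phi(S)f(T)]&=\E'[\psi(Y)c_{\phi f}(Z)]\\
&=\E[\psi(Y)c_{\phi f}(Z)]=\E[\psi(Y)\phi(S)f(T)].
\end{align*}
So $(V,Y)$ again has the same distribution in both populations. \hfill$\square$

\medskip\noindent{\bf Proof of Theorem \ref{thm:main}:}
The pair $(T(0),T(1))$ is a function of $V_0$, and also a function of $V_1$. Lemma \ref{lem:joint}, applied to both treatment groups, therefore identifies the distribution of $(W,T(0),T(1))$.

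Fix $w$, and let $a_w$ and $d_w$ be the functions in Assumption \ref{a4}(ii) for the first population. By Assumption \ref{a4}(i), in each population the distribution of $Y(w)$ given $V_w$ equals its distribution given $V_w$ and $W=w$. By Lemma \ref{lem:joint},
\[
\E'[Y(w)\mid V_w]=a_w(S(w))+d_w(T(0),T(1))
\]
almost surely given $W=w$. Both sides are functions of $V_w$, and $\pr'(W=w\mid V_w)>0$. The equality therefore holds almost surely in the whole second population. The distribution of $S(w)$ is the same in both populations by Lemma \ref{lem:margins}, and so is that of $(T(0),T(1))$. Hence
\[
\E'[Y(w)]=\E[a_w(S(w))]+\E[d_w(T(0),T(1))]=\E[Y(w)].
\]
Integrating over $X$ shows that $\tau'=\tau$.

If $t$ is the identity, $V_w$ is the pair $(S(0),S(1))$ up to order. Its joint distribution with $W$ has just been identified. By Assumption \ref{a4}(i), the distribution of $Y(w)$ given $(W,V_w)$ equals the one given $V_w$ and $W=w$. The latter is identified almost everywhere by Lemma \ref{lem:joint} and overlap. \hfill$\square$

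\medskip\noindent{\bf Proof of Theorem \ref{thm:sharp}:}
\emph{Part (i).} We have $P_w=\Pi_w\,{\rm diag}(K_{w1},\dots,K_{wr})$, a product with inner dimension $r^2$. Suppose $P_w$ has rank $r^2$. Then at every point of $\Theta$ that generates the data, $\Pi_w$ has full column rank and each $K_{ws}$ has full row rank. Let $B_s$ be a right inverse of $K_{ws}$, so that $\sum_sP_{ws}B_s=M_w$. At a second point that generates the data, this identity reads
\[
\sum_s\Pi'_{ws}(K'_{ws}B_s-I)=0 .
\]
Since $\Pi'_w$ has full column rank, $K'_{ws}B_s=I$ for each $s$. Thus $\Pi'_{ws}=P_{ws}B_s=\Pi_{ws}$. Full column rank of $\Pi_{ws}$ then gives $K'_{ws}=K_{ws}$.

If $L\ge r^2$ and $q\geq r$, the matrices $\Pi_w$ and $K_{ws}$ all have full rank at some point of $\Theta$. Their minors are polynomials, so they have full rank almost everywhere. At such points $P_w$ has rank $r^2$.

\emph{Part (ii).} Let $\pi_w\in\mathbb R^{r^2}$ list the probabilities $\pr(W=w,S(0)=s_0,S(1)=s_1)$, and let $m_w\in\mathbb R^{r^2}$ list the type means of $Y(w)$. Then
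\[
\tau=(m_1^\top\pi_1-m_0^\top\pi_0)+m_1^\top\pi_0-m_0^\top\pi_1,
\]
and the term in parentheses is observed. For almost every value of the parameters with $w=1$, we construct a smooth curve through that value, indexed by $\epsilon$ near zero, with two properties. It preserves (\ref{eq:data}), and its derivative $(\dot m_1,\dot\pi_1)$ at zero does not vanish. The parameters with $w=0$ are held fixed and play no part in the construction. Along the curve,
\[
\dot\tau=\dot m_1^\top\pi_0-m_0^\top\dot\pi_1 .
\]
This is an affine function of the parameters with $w=0$, and it is not identically zero. Indeed, if $\dot\pi_1\ne0$ it varies with $m_0$, which ranges over an open set. If $\dot\pi_1=0$ then $\dot m_1\neq0$, and the admissible vectors $\pi_0$ span $\mathbb R^{r^2}$. So $\dot\tau\neq0$ for almost every value of the parameters with $w=0$, and then $\tau$ sweeps out an open interval along the curve. The set of points at which the conclusion fails is semialgebraic, hence measurable, and it is null by Fubini's theorem. It remains to construct the curve.

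Suppose $L<r^2$. Then there are vectors $g_s\in\mathbb R^r$, not all zero, with $\sum_s\Pi_{1s}g_s=0$. Let $\mu_s\in\mathbb R^r$ list the means of $Y(1)$ for the types with $S(1)=s$. Almost everywhere, no $\mu_s$ is a constant vector. Choose $s^*$ with $g_{s^*}\ne0$, and choose $c\in\mathbb R^r$ with $c^\top\one=0$ and $c^\top\mu_{s^*}\ne0$. Put $A_s=I+\epsilon g_sc^\top$, and replace $(\Pi_{1s},K_{1s})$ by $(\Pi_{1s}A_s,\,A_s^{-1}K_{1s})$. Row sums are preserved because $A_s\one=\one$, and the entries stay positive for small $\epsilon$. Each $P_{1s}$ is unchanged, and $M_1$ changes by $\epsilon(\sum_s\Pi_{1s}g_s)c^\top=0$. Finally, $\dot\mu_{s^*}=-g_{s^*}\,c^\top\mu_{s^*}\ne0$.

Suppose instead that $q<r$. For each $s$ there is a vector $c_s\ne0$ with $c_s^\top K_{1s}=0$. Since $K_{1s}\one=\one$, we have $c_s^\top\one=0$. The $r$ vectors $c_s$ thus lie in a space of dimension $r-1$, so $\sum_s\alpha_sc_s=0$ for scalars $\alpha_s$ that are not all zero. Replace $\Pi_{1s}$ by $\Pi_{1s}+\epsilon\alpha_s\one c_s^\top$. This preserves the row sums, each $P_{1s}$, and $M_1$. The block of $\dot\pi_1$ with $S(1)=s$ is $L\alpha_sc_s$, so $\dot\pi_1\ne0$.

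\emph{Part (iii).} Without the experiment only the $P_{ws}$ must be preserved. The first construction in (ii) then works for any vectors $g_s$ that are not all zero. \hfill$\square$

\medskip\noindent{\bf Proof of Theorem \ref{thm:noisy}:}
Let $h_w$ be the function in (\ref{eq:bridge}) for the first population. In both populations write $H_w=h_w(\tilde S(0),\tilde S(1))$. We first show that $H_w$ is integrable in the second population and that
\begin{equation}\label{eq:H}
\E'[H_w\mid Z,W]=\E[H_w\mid Z,W].\tag{A.1}
\end{equation}
By Assumption \ref{a6}, $(Z,W,\tilde S(j))$ has the same distribution as $(Z,W,S(j))$ for $j=0,1$. In model (a) the claim therefore follows from Lemma \ref{lem:margins}.

In model (b), fix $j\in\{0,1\}$ and condition on $W=j$. In the first population, $\E[b_f(Y)\mid Z]=\E[f(S(1-j))\mid Z]$. The left side is observed and the right side is identified by Lemma \ref{lem:margins}, so the equality holds in the second population too. There, Assumption \ref{a6} gives $\E'[b_f(Y(j))\mid U']=\E'[f(S(1-j))\mid U']$. Because $S(j)$ and $Y(j)$ are independent given the confounder, in each population and for all bounded $\phi$ and $\zeta$ the two variables
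\[
\zeta(Z)\,\phi(S)\,b_f(Y)\qquad\text{and}\qquad \zeta(Z)\,\phi(\tilde S(j))\,f(\tilde S(1-j))
\]
have the same mean. The mean of the first is observed. Hence $(Z,\tilde S(0),\tilde S(1))$ has the same distribution given $W=j$ in both populations. This holds for both values of $j$, which proves the claim.

Now (\ref{eq:bridge}) and Assumption \ref{a6} give $\E[Y-H_w\mid Z,W=w]=0$. By (\ref{eq:H}) the same is true in the second population. Assumption \ref{a6} then gives $\E'[Y(w)-H_w\mid U']=0$ almost surely given $W=w$, and by overlap almost surely. Thus
\[
\E'[Y(w)]=\E'[H_w]=\E[H_w]=\E[Y(w)].
\]
Integrating over $X$ shows that $\tau'=\tau$. \hfill$\square$

\medskip\noindent{\bf Proof of Theorem \ref{thm:classes}:}
In this proof $\Pi_w$ is the $L\times k$ matrix of the probabilities $\pr(Z=z,W=w,U=u)$. Let $K_w$ be the $k\times rq$ matrix of conditional probabilities of $(S(w),Y(w))$ given $U$, and let $F_w$ be the $k\times r$ matrix of those of $S(w)$. Put $F=[F_0,F_1]$. The data are $\Pi_wK_w$ and $\Pi_wF$ for $w=0,1$. With $\pi_w=\Pi_w^\top\one$, and $m_w$ the vector of class means of $Y(w)$, the effect $\tau$ is again an observed term plus $m_1^\top\pi_0-m_0^\top\pi_1$. Each row of $F$ is a pair of probability vectors, and such pairs span a space of dimension $2r-1$.

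Suppose $k\le\min(L,2r-1)$. Almost everywhere $\Pi_0$, $\Pi_1$ and $F$ have rank $k$. Then $m_w$ lies in the column space of $F$, which is (\ref{eq:bridge}) with additive $h_w$. Also $\Pi_wF$ has rank $k$. Every parameter value that generates the data therefore has $\Pi_w'$ of rank $k$, which is the completeness condition in Assumption \ref{a6}. The proof of Theorem \ref{thm:noisy} used the bridge of the first population only, so it shows that $\tau'=\tau$.

Suppose $k>2r-1$. Choose $c\ne0$ with $c^\top F=0$, so that $c^\top\one=0$. Put $A=I+\epsilon\one c^\top$, whose inverse is $I-\epsilon\one c^\top$. Replace $(\Pi_1,K_1)$ by $(\Pi_1A,\,A^{-1}K_1)$, which is a valid parameter value for small $\epsilon$. Since $AF=A^{-1}F=F$, neither $F$ nor the data change. The change in $\tau$ is
\[
-\epsilon\bigl\{\pr(W=0)\,c^\top m_1+\pr(W=1)\,c^\top m_0\bigr\}.
\]
For fixed $\Pi_0$, $\Pi_1$ and $F$, the term in braces is nonzero for almost all conditional distributions of $Y(w)$ given $(S(w),U)$.

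Suppose finally that $k>L$. Choose $g\ne0$ with $\Pi_1g=0$, a value $s$, and two values $y\ne y^*$. For each $u$, add $\epsilon g_u$ to $K_1[u,(s,y)]$ and subtract it from $K_1[u,(s,y^*)]$. The data do not change. The change in $\tau$ is $\epsilon(y-y^*)\,g^\top\pi_0$, and $g^\top\pi_0\neq0$ for almost every $\Pi_0$. In the last two cases Fubini's theorem applies as in the proof of Theorem \ref{thm:sharp}. \hfill$\square$

\medskip\noindent{\bf Proof of Theorem \ref{thm:est}:}
Since $P_w=\Pi_w\,{\rm diag}(K_{w1},\dots,K_{wr})$ has rank $r^2$, each $K_{ws}$ is invertible. Stack the inverses in a matrix $B_w$. By (\ref{eq:data}), $P_wB_w=M_w$. Hence $B_w=(P_w^\top P_w)^{-1}P_w^\top M_w$, and its blocks satisfy $\Pi_{ws}=P_{ws}B_{ws}$ and $K_{ws}=B_{ws}^{-1}$. The formula for $\hat\tau$ therefore returns $\tau$ at the population moments. It is a rational function of finitely many sample means of variables with finite variance. Its denominators do not vanish at the population moments, by the rank condition, Assumptions \ref{a2} and \ref{a3}, and $0<\pr(G=\gx)<1$. The central limit theorem and the delta method give both conclusions. \hfill$\square$

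\end{document}
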